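# LDA Topic Reconstruction Is Harder than Single-Topic Reconstruction, Assuming Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Almanza, Chierichetti, Panconesi and Vattani proposed to reconstruct the topics of Latent Dirichlet Allocation (LDA) by a reduction to the model in which every document has a single topic. We show that no such reduction is efficient in general, even on topics that a polynomial corpus determines uniquely. We assume that Learning With Errors (LWE) in dimension $n$ is $2^{n^\beta}$-hard for some $\beta>1/2$, and that the symmetric Dirichlet parameter satisfies $K^{-1+\kappa}\le\alpha\le K^{-\kappa}$, where $K$ is the number of topics and $\kappa>0$ is fixed.

For every large constant $t$ we construct topics that have anchor sets of $t$ words. Maximum likelihood recovers them from $K^{O(1)}$ LDA documents of length $K^{O(1)}$, and they can be recovered from single-topic documents in time $K^{O(1)}$, with exponents independent of $t$. Yet every polynomial-time algorithm needs more than $(K\alpha)^{t/4}$ LDA documents, whatever their polynomial length. The exponent is optimal up to a constant factor: we give an algorithm for all topics with such anchor sets whose cost is $(K\alpha+1)^{2t}$ times a polynomial of fixed degree.

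## 1 Introduction

In Latent Dirichlet Allocation (Blei *et al.*, 2003) there are $K$ unknown topics, each a probability distribution over $m$ words. Every document receives its own mixture of the topics, drawn from a Dirichlet distribution, and its words are independent samples from that mixture. We consider the symmetric Dirichlet distribution with a known parameter $\alpha$. Topic reconstruction asks for an approximation of every topic, given a corpus generated in this way.

Almanza *et al.* (2018) approach the problem through *single topic allocation* (STA), where a document takes all its words from one uniformly chosen topic. An identity of Chierichetti *et al.* (2018) converts LDA document probabilities into STA ones. Almanza *et al.* prove that the conversion tolerates sampling error on two-word documents, and obtain a fast algorithm for topics with anchor words. They also introduce $(p,t)$-separability, in which a set of $t$ words plays the role of the anchor word. They announce, without proof, that their algorithm extends to this case. They read their results as evidence that LDA reconstruction is no more general a problem than STA reconstruction.

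Is this true for polynomial-time algorithms? There is one obvious way in which it could fail. Averaging many topics may destroy information, as happens in underdetermined independent component analysis (Anderson *et al.*, 2014). The more interesting question concerns topics that survive the averaging. If a polynomial LDA corpus determines the topics, and the STA problem for the same topics is easy, can the topics be found efficiently?

We prove that in general they cannot, and determine the cost up to a constant factor in the exponent. Assume subexponential hardness of LWE (Assumption 1), fix $\kappa>0$ and $t\ge 5/\kappa$, and let $K^{-1+\kappa}\le\alpha\le K^{-\kappa}$. Our main result, Theorem 12, gives random $(p,t)$-separable topics, with $p$ constant, for which reconstruction within $\ell_\infty$ error $1/(3t)$ behaves as follows.

| Corpus | Computation allowed | Number of documents |
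|---|---|---|
| STA | time $K^{O(1)}$ | $K^{O(1)}$ suffice, of $t+1$ words |
| LDA | unbounded | $K^{O(1)}$ suffice, of $K^{O(1)}$ words |
| LDA | any polynomial time | more than $(K\alpha)^{t/4}$ are needed, at any polynomial length |
| LDA | time $(K\alpha)^{2t}K^{O(1)}$ | $(K\alpha)^{2t}K^{O(1)}$ suffice, of $t+1$ words |

The exponents written $O(1)$ are absolute constants, so the gap exceeds any given polynomial once $t$ is large. Only the third row needs the cryptographic assumption. The second row is achieved by maximum likelihood over all lists of $K$ topics, with no knowledge of our construction. The third holds even if the algorithm is handed two candidate lists and only has to say which one is correct.

The idea is to use the admixture as an encryption device. The two candidates differ in a few topics, the *payload*, whose low-order moments agree. Smooth noise on the payload's words would make the candidates nearly indistinguishable. Almost all other topics serve to produce noise that only looks smooth. From one long document an unbounded algorithm can work out their weights and subtract them, but doing so amounts to solving lattice problems.

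The difficulty is that we do not control these weights. They are random real numbers spread over all scales, and they must remain uniquely decodable while being hard to decode. We therefore split the topics into many blocks, each of which is usually almost absent from a document. In every document a few blocks happen to be unusually crowded, and these carry the hardness.

Earlier hardness results for topic models concern worst-case inputs. Arora *et al.* (2012b) show that maximum likelihood is NP-hard on adversarial corpora, and Sontag & Roy (2011) study inference with known topics. On the statistical side, Do *et al.* (2025) and Nguyen & Ho (2026) obtain identifiability and rates without anchor words, with $K$ treated as fixed. Lattice problems have been used to prove hardness for Gaussian mixtures (Bruna *et al.*, 2021; Gupte *et al.*, 2022). We borrow two cryptographic ideas. One is the replacement of a random matrix by a *lossy* one (Peikert & Waters, 2008; Goldwasser *et al.*, 2010). The other is the encoding of a lattice problem as a sum of a few items from long lists (Brakerski *et al.*, 2021).

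After the preliminaries of § 2, we build the hard topics in § 3 and show in § 4 that they are identifiable. The algorithm and the main result are in § 5. All proofs are in Appendix A.

## 2 Preliminaries

Write $a=K\alpha$ and $\lambda=\ln K$. For a list $\mathcal T=(T_1,\dots,T_K)$ of topics, $\mathcal D^{\mathcal T}_\ell$ and $\mathcal S^{\mathcal T}_\ell$ denote the LDA and STA distributions on documents of $\ell$ words. To *reconstruct $\mathcal T$ within $\delta$* is to output $K$ vectors that can be matched one-to-one to the topics at $\ell_\infty$ distance at most $\delta$.

The list is *$(p,t)$-separable* if each topic has an *anchor set*. This is a set of $t$ words whose probabilities under that topic have product at least $p$, and such that every other topic gives probability zero to at least one of them.

The identity of Chierichetti *et al.* (2018), stated as Theorem 2 by Almanza *et al.* (2018), is

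$$\mathcal S_\ell(\mathbf w)=\prod_{i=1}^{\ell-1}\frac{a+i}{i}\cdot\mathcal D_\ell(\mathbf w)-\frac1{a\,(\ell-1)!}\sum_{\pi}\prod_{C}a\,\mathcal S_{|C|}(\mathbf w_{|C}).\tag{1}$$

Here $\pi$ ranges over the permutations of $[\ell]$ with at least two cycles, $C$ ranges over the cycles of $\pi$, and $\mathbf w_{|C}$ is the part of the document $\mathbf w$ in the positions of $C$.

We also use the Gamma description of LDA. Let $\gamma_1,\dots,\gamma_K$ be independent $\mathrm{Gamma}(\alpha,1)$ *weights*. Then $\gamma/|\gamma|_1$ is Dirichlet and is independent of $|\gamma|_1$. A document consists of independent words from $G/|G|_1$, where $G=\sum_i\gamma_iT_i$.

**Assumption 1** (Subexponential LWE). *There is $\beta>1/2$ such that the following holds for every fixed integer $u\ge2$ and all large $n$. Let $q=n^u$. Let $B\in\mathbb Z_q^{n^2\times n}$, $s\in\mathbb Z_q^n$ and $x\in\mathbb Z_q^{n^2}$ be uniform, and let $e$ have independent rounded $N(0,n)$ entries. No circuit of size $2^{n^\beta}$ distinguishes $(B,Bs+e \bmod q)$ from $(B,x)$ with advantage $2^{-n^\beta}$.*

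The assumption is supported by quantum reductions from worst-case lattice problems (Regev, 2009; Peikert *et al.*, 2017). The known attacks take time $2^{\Omega(n)}$.

Statements about the hard topics are for all sufficiently large $K$. *Negligible* means $K^{-\omega(1)}$. Algorithms read and sample real numbers to polynomially many bits, and we omit the resulting negligible errors.

## 3 A Reduction from LWE to LDA

Fix constants $\kappa\in(0,1/2]$ and $\xi\in(0,1/8]$, and an integer $t\ge5/\kappa$. Let $K^{-1+\kappa}\le\alpha\le K^{-\kappa}$, so that $a\ge K^\kappa$. We first describe what is to be hidden.

**Definition 2.** *A* payload *is a pair $\mathcal P^0,\mathcal P^1$ of equally long lists of topics, independent of $K$, on a common set of $g$* payload words*, such that $\mathcal S_{t-1}^{\mathcal P^0}=\mathcal S_{t-1}^{\mathcal P^1}$.*

Let $A$ be a large absolute integer constant, chosen in the proof of Theorem 9. Set

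$$Q=\Big\lceil\frac1{\alpha\lambda^2}\Big\rceil,\qquad k=\Big\lfloor\frac{\kappa\lambda}{12\ln\lambda}\Big\rfloor,\qquad d=4\Big\lceil\frac{2A\lambda}{\ln\lambda}\Big\rceil,\qquad M=\Big\lfloor\frac{K-|\mathcal P^0|}{kQ}\Big\rfloor .$$

Then $\lambda^{-2}\le Q\alpha\le2\lambda^{-2}$, $d=\Theta(k)$ and $M\ge a\lambda$.

**Definition 3** (The Hard Topics). *There are $M$* blocks*, each made of $k$* shelves *of $Q$* noise topics*. Block $j$ owns a set $W_j$ of $d+1$ words. Each block* serves *one payload word, assigned in round-robin order. The vocabulary also contains a* slack word *and $t$ groups of $\lceil K^{1/t}\rceil$* tag words*. Each noise topic has a different* tag*, consisting of one word from each group.*

*For each noise topic $i$, draw $v_i\in[0,1]^d$ and $h_i\in[0,\xi]$ uniformly and independently. If $i$ is in block $j$, then $T_i$ gives*

- *the masses $\frac3{4d}v_i$ to the first $d$ words of $W_j$, and enough to the last word that $T_i(W_j)=3/4$;*
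- *mass $1/(8t)$ to each word of its tag;*
- *mass $h_i$ to the payload word served by block $j$, and mass $1/8-h_i$ to the slack word.*

*For $b\in\{0,1\}$, the list $\mathcal T^b$ consists of the noise topics, the topics of $\mathcal P^b$, and fewer than $kQ$* padding topics *that bring the total to $K$. Each padding topic is uniform on $t$ new words of its own.*

The vocabulary has at most $K$ words. The random data $\Pi=(v,h)$ describe both lists, and we give them to the algorithm.

To analyze one document, we break the weights of the noise topics into jumps. For each shelf take a Poisson process on $(0,\infty)$ with intensity $Q\alpha\,e^{-z}dz/z$. Label each of its points, or *jumps*, with an independent uniform topic of the shelf. Let $\gamma_i$ be the sum of the jumps labelled $i$. By the Lévy representation of the Gamma law, these sums are independent $\mathrm{Gamma}(\alpha,1)$ variables.

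A block is *busy* if each of its shelves has a jump in $[1,2]$. In each shelf $\sigma$ of a busy block, *designate* the largest such jump, and call its size $z_\sigma$ and its label $c_\sigma$. Write the payload weights as $\Gamma\theta$, where $\Gamma$ is their sum. Let $J$ comprise all jump sizes, all undesignated labels, the padding weights and $\Gamma$. Given $F=(J,v)$, the variables $c$, $\theta$ and $h$ are independent, and $c$ is uniform.

We now modify $v$. Fix a precision $\tau=K^{-\Theta(1)}$ and a constant $u\ge 2$, and put

$$n=\lfloor\lambda^2/\ln^3\lambda\rfloor,\qquad q=n^u,\qquad r=\lceil\log_q(1/\tau)\rceil .$$

Let $i$ be a topic in shelf $\sigma$ of a busy block. Let $y_i$ be the coordinatewise integer part of $qz_\sigma v_i$. Call $i$ *regular* if all entries of $y_i$ are less than $\lfloor qz_\sigma\rfloor$. In that case the fractional part is uniform on $[0,1)^d$ given $J$ and $y_i$. The first $r$ base-$q$ digits of its coordinates therefore form a uniform vector $x_i\in\{0,\dots,q-1\}^{dr}$.

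In the *lossy world* we replace each such $x_i$ by $Bs_i+e_i \bmod q$, and change $v_i$ accordingly. The uniform matrix $B\in\mathbb Z_q^{dr\times n}$ is shared, and the pairs $(s_i,e_i)$ are independent and distributed as in Assumption 1. The document is generated from the modified topics.

The *fingerprint* $Z_j$ of a busy block $j$ is a function of its $k$ designated labels. If they are all regular, it is the pair of integer vectors $(\sum_\sigma y_{c_\sigma},\sum_\sigma x_{c_\sigma})$. Otherwise it is the tuple of labels itself. Two tuples with the same fingerprint give values of $\sum_\sigma z_\sigma v_{c_\sigma}$ within $k\tau$ of each other in every coordinate. A busy block is *ambiguous* if, for the given $F$, its fingerprint takes at most $Q^k/2$ values on the $Q^k$ tuples.

The next lemma says that the modification cannot be noticed, although it makes many blocks ambiguous.

**Lemma 4** (Lossiness). *If the constant $u$ is large enough, then:*

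(a) *Under Assumption 1, for each $b$, polynomial-size circuits given $\Pi$ and one document have negligible advantage in telling the real world from the lossy one.*

(b) *In the lossy world, except with negligible probability, $\Gamma\le K$ and every payload word is served by at least $a^{3/4}$ ambiguous blocks.*

Call $F$ *typical* if the event in (b) holds.

The tag words also reveal something about $c$. Let $Z_0$ record the contribution of the designated jumps to $G$ on each tag word, rounded down to a multiple of $\tau$. Let $Z$ consist of $Z_0$ and all the fingerprints. Finally, let $X\in\mathbb R^g$ be the contribution of the designated jumps to the payload words. Thus $X(w)=\sum z_\sigma h_{c_\sigma}$, summed over the shelves of the busy blocks serving $w$.

Ambiguity makes the law of $X$ smooth at scale $a^{1/4}$, even when $Z$ is known.

**Lemma 5** (Smoothness). *In the lossy world let $\varphi(\omega)=E[e^{\mathrm i\langle\omega,X\rangle}\mid F,h,Z]$. If $F$ is typical and $|\omega|_\infty\ge a^{-1/4}$, then $E[\,|\varphi(\omega)|^2\mid F]\le\exp(-a^{1/5})$.*

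Noise that is smooth at this scale hides the payload up to order $a^{-t/4}$. This gives the main result of the section.

**Theorem 6** (Indistinguishability). *Suppose Assumption 1 holds. A polynomial-size circuit that is given $\Pi$ and at most $a^{t/4}$ independent LDA documents of polynomial length from $\mathcal T^b$ has advantage $o(1)$ in distinguishing $b=0$ from $b=1$.*

## 4 Robust Identifiability of the Hard Topics

We return to the real world, and use no computational assumption in this section. We show that a polynomial corpus separates $\mathcal T^b$ from every list of $K$ topics that is not close to it.

The first lemma handles any group of topics whose Dirichlet parameters sum to at most one. Its proof is a quantitative inversion of the Dirichlet mean transform of Cifarelli & Regazzini (1990).

**Lemma 7.** *Let $T_1,\dots,T_N$ and $T'_1,\dots,T'_N$ be topics on at most $K$ words, and let $1/K\le\alpha\le1/N$. Suppose that two vectors $\gamma,\gamma'$ of weights can be coupled so that $E|\sum_i\gamma_iT_i-\sum_i\gamma_i'T_i'|_1\le\eta$. Then, after reordering, $|T_i-T_i'|_1\le K^5\sqrt\eta$ for all $i$.*

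The second says that the words of a block determine its weights, provided that few of these are significant. Let $V_j$ be the matrix whose columns are the vectors $v_i$ of block $j$.

**Lemma 8.** *With probability $1-o(1)$, we have $|V_jz|_2\ge K^{-2}|z|_\infty$ for every block $j$ and every $z$ with at most $d/2$ nonzero entries.*

We use Lemma 7 on each block, subtract the noise by means of Lemma 8, and use Lemma 7 again on what is left. Put $\epsilon=K^{-A}$ and $L=K^{2A}$.

**Theorem 9** (Identifiability). *Suppose the event of Lemma 8 holds. If a list $\mathcal T'$ of $K$ topics satisfies $d_{TV}(\mathcal D_L^{\mathcal T'},\mathcal D_L^{\mathcal T^b})\le\epsilon$, then $\mathcal T'$ reconstructs $\mathcal T^b$ within $1/K$, even in the $\ell_1$ norm.*

**Corollary 10.** *Suppose the event of Lemma 8 holds, and draw $K^{2A+3}$ documents from $\mathcal D_L^{\mathcal T^b}$. With probability $1-o(1)$, every list of $K$ topics whose likelihood is at least $2^{-K}$ times that of $\mathcal T^b$ reconstructs $\mathcal T^b$ within $1/K$.*

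## 5 The Complexity of the $(p,t)$-Separable Case

We start with the upper bound. Under STA, the law of the word that follows a given $t$-word document is a convex combination of the topics. If the document is an anchor set, this law is a topic. It therefore suffices to find extreme points, which we do with the robust loner test of Arora *et al.* (2012a). Separability makes the test work even when the topics are linearly dependent.

---

**Algorithm 1** Reconstruction from anchor sets.

**Require:** $K,\alpha,p,t,\delta$, and documents of $t+1$ words.

1. Set $\rho=\min(\delta,p)/10$ and $\zeta=p\rho/(6K)$. Use (1) to compute, when needed, estimates $\widetilde{\mathcal S}_j$ of the STA probabilities with additive error at most $p\zeta/(4K)$.
2. Start from the empty document. For $j=1,\dots,t$, extend each surviving document by every word, and keep the extensions with $\widetilde{\mathcal S}_j\ge p/(2K)$.
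3. For each survivor $\mathbf w$ of length $t$, form the *row* $\widetilde R_{\mathbf w}(w)=\widetilde{\mathcal S}_{t+1}(\mathbf ww)/\widetilde{\mathcal S}_t(\mathbf w)$.
4. Call a row a *loner* if it is at distance more than $2\zeta$ from the convex hull of the rows at distance more than $\rho$ from it. All distances are in $\ell_\infty$.
5. Group together the loners that are within $4\rho$ of each other, and return one from each group.

---

**Theorem 11.** *Fix $t$. For any $\alpha>0$ and any $(p,t)$-separable topics, Algorithm 1 reconstructs the topics within $\delta$ with probability at least $1-1/K$. Its time and its number of LDA documents are at most*

$$O_t\big((K\alpha+1)^{2t}\big)\cdot\mathrm{poly}(K,m,1/p,1/\delta),$$

*where the polynomial does not depend on $t$. With STA documents the same holds without the factor $(K\alpha+1)^{2t}$.*

For the lower bound we take the *parity payload*. Its words are the pairs in $[t]\times\{0,1\}$. For each string $\chi\in\{0,1\}^t$ of parity $b$, the list $\mathcal P^b$ contains the uniform distribution on $\{(j,\chi_j):j\in[t]\}$.

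**Theorem 12** (Main Result). *Fix $\kappa\in(0,1/2]$ and an integer $t\ge5/\kappa$, and let $K^{-1+\kappa}\le\alpha\le K^{-\kappa}$. Let $\mathcal T^0,\mathcal T^1$ be the hard topics with the parity payload and $\xi=1/8$, and let $b$ be a uniform bit. Both lists are $((8t)^{-t},t)$-separable, on at most $K$ words. For reconstruction of $\mathcal T^b$ within $1/(3t)$ the following hold, with absolute constants in the exponents $O(1)$.*

(a) *From STA documents of $t+1$ words, it can be done with probability $1-o(1)$ in time $K^{O(1)}$.*

(b) *From $K^{O(1)}$ LDA documents of length $K^{O(1)}$, maximum likelihood does it with probability $1-o(1)$.*

(c) *Under Assumption 1, a polynomial-time algorithm that reads at most $(K\alpha)^{t/4}$ LDA documents succeeds with probability at most $1/2+o(1)$. This holds even if it knows both lists and chooses the document lengths.*

(d) *From LDA documents of $t+1$ words, it can be done with probability $1-o(1)$ in time $(K\alpha)^{2t}K^{O(1)}$.*

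Since $t$ is arbitrary, three general impossibility results follow. The constant $1/2$ in the first is optimal, because the vector with all entries $1/2$ is within $1/2$ of every topic.

**Corollary 13.** *Suppose Assumption 1 holds, and let $\alpha=\alpha(K)$ be in the range of Theorem 12. No algorithm performs any of the following tasks with probability $2/3$ for all lists of $K$ topics on at most $K$ words.*

(a) *Reconstruct the topics within a fixed $\delta<1/2$ in time $\mathrm{poly}(K)$, from LDA documents of lengths of its choice. This remains impossible if the topics are promised to satisfy the conclusion of Corollary 10. (Here a list may repeat a topic.)*

(b) *Given samples from $\mathcal D_\ell^{\mathcal T}$, find $K$ topics $\mathcal T'$ with $d_{TV}(\mathcal D_\ell^{\mathcal T'},\mathcal D_\ell^{\mathcal T})\le\eta$ in time $\mathrm{poly}(K,\ell,1/\eta)$.*

(c) *Given a corpus drawn from the model, find $K$ topics whose likelihood is at least $2^{-K}$ times that of the true ones, in time polynomial in $K$ and the corpus size.*

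**Assessment.** The loss of $(K\alpha)^{\Theta(t)}$ incurred by identity (1) is not a weakness of that identity or of moment methods. Under Assumption 1 and in our range of $\alpha$, every efficient algorithm incurs it, on instances where an inefficient one does not. The lower bound has limits. It does not cover $K\alpha=O(1)$ or constant $\alpha$. It hides only a few topics, so it leaves open the recovery of most of them. The right exponent between $t/4$ and $2t$ is also open.

## A Missing Proofs

### A.1 Proof of Lemma 4

(a) Replace the vectors $x_i$ one topic at a time. Given an LWE challenge, keep its first $dr$ rows, which is possible since $dr\le n^2$. Use its matrix as $B$ and its vector as the current $x_i$, and sample everything else, including the document. This takes polynomial time and produces one of two consecutive hybrids. Since $\beta>1/2$, we have $2^{n^\beta}=K^{\omega(1)}$. The total advantage is therefore at most $K2^{-n^\beta}$, which is negligible.

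(b) Except with probability $2Kdr\,e^{-n/2}$, which is negligible, all entries of all the $e_i$ have absolute value at most $n$. Assume this, and count the fingerprints of the tuples of regular labels in one block.

The vector $\sum_\sigma y_{c_\sigma}$ has at most $(2qk)^d$ values. The vector $\sum_\sigma x_{c_\sigma}$ is determined by three things:

- $\sum_\sigma s_{c_\sigma}\bmod q$, which has at most $q^n$ values;
- $\sum_\sigma e_{c_\sigma}$, which has at most $(2kn+1)^{dr}$ values;
- the carries $\lfloor\sum_\sigma x_{c_\sigma}/q\rfloor$, which have at most $k^{dr}$ values.

As $k(2kn+1)\le n^3$, the logarithm of the number of these fingerprints is at most

$$d\ln(2qk)+n\ln q+3dr\ln n=o(k\lambda)+\frac{3d\ln(1/\tau)}u .$$

We have $d\ln(1/\tau)=O(k\lambda)$, with a constant independent of $u$. For large $u$ the bound is thus at most $\kappa k\lambda/2$. Since $\ln Q\ge(\kappa-o(1))\lambda$, there are at most $Q^k/4$ such fingerprints.

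Call a block *good* if it is busy and at most a quarter of its tuples contain an irregular label. By the count above, good blocks are ambiguous.

A shelf has a jump in $[1,2]$ with probability $\Omega(\lambda^{-2})$. A block is therefore busy with probability at least $\lambda^{-3k}\ge K^{-\kappa/4}\ge a^{-1/4}$. A topic of a busy block is irregular with probability at most $d/q$. The expected fraction of tuples containing an irregular label is then at most $kd/q=o(1)$. By Markov's inequality each block is good with probability at least $a^{-1/4}/2$, and these events are independent.

Each payload word is served by at least $\lfloor a\lambda/g\rfloor$ blocks, so the Chernoff bound gives the claim on ambiguous blocks. Finally, $\Gamma$ is a Gamma variable of shape less than one, so $\Pr[\Gamma>K]\le e^{-K}$. $\square$

### A.2 Proof of Lemma 5

Condition on a typical $F$ throughout. Choose a payload word $w$ with $|\omega_w|\ge a^{-1/4}$. Let $c'$ be a conditionally independent copy of $c$ given $Z$, and let $X'$ be computed from $c'$ and the same $h$. Then $E|\varphi(\omega)|^2=E\,e^{\mathrm i\langle\omega,X-X'\rangle}$.

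The vector $h$ is independent of $(c,c')$, so we average over it first. A shelf with $c_\sigma=c'_\sigma$ contributes the factor $1$. Any other shelf contributes $\mathrm{sinc}^2(\omega_{w'}z_\sigma\xi/2)\in[0,1]$, where $w'$ is the word its block serves and $\mathrm{sinc}(x)=\sin(x)/x$. Since $\mathrm{sinc}^2(x)\le1-\min(x^2,1)/4$,

$$E|\varphi(\omega)|^2\le E(1-\rho)^{N(c,c')},\qquad\text{where }\rho=\xi^2a^{-1/2}/16 .$$

Here $N(c,c')$ counts the ambiguous blocks serving $w$ on which $c$ and $c'$ differ.

We first ignore the tags. Let $c''$ be a conditionally independent copy of $c$ given only the fingerprints. The restrictions of $(c,c'')$ to different blocks are independent. In one block, the probability that $c$ and $c''$ agree is the number of fingerprint values divided by $Q^k$. This is at most $1/2$ if the block is ambiguous. Hence

$$E(1-\rho)^{N(c,c'')}\le(1-\rho/2)^{a^{3/4}}\le\eta^2,\qquad\text{where }\eta=\exp(-\xi^2a^{1/4}/64).$$

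Given $c$, the law of $c'$ is that of $c''$ conditioned on $Z_0(c'')=Z_0(c)$. Let $\pi(c)$ be the probability of this event given $c$. Since $K^{1/t}\le a^{1/5}$, the number of values of $Z_0$ is at most

$$\Lambda=(2K/\tau+1)^{t\lceil K^{1/t}\rceil}=\exp\big(O(\lambda a^{1/5})\big).$$

Given the fingerprints, the values of $Z_0$ of probability less than $\eta$ have total probability at most $\Lambda\eta$. Thus $\Pr[\pi(c)<\eta]\le\Lambda\eta$, and

$$E(1-\rho)^{N(c,c')}\le\Lambda\eta+\eta^{-1}E(1-\rho)^{N(c,c'')}\le(\Lambda+1)\eta\le\exp(-a^{1/5}).\qquad\square$$

### A.3 Proof of Theorem 6

We show that with one document of length $\ell\le K^C$ the advantage is $O(\alpha a^{-t/4})$. Documents from either list can be sampled from $\Pi$ in polynomial time. Switching the documents one at a time then bounds the total advantage by $O(\alpha)=o(1)$.

Take $\tau=K^{-C-t-3}$. By Lemma 4(a), it suffices to bound the total variation distance between the cases $b=0$ and $b=1$ in the lossy world. By Lemma 4(b), we may assume that $F$ is typical.

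Let $Y^b=\Gamma\sum_{i\in\mathcal P^b}\theta_iT_i\in\mathbb R^g$ be the contribution of the payload to $G$. Given $\Gamma$, its moment tensor of order $j$ is $\Gamma^j\mathcal D_j^{\mathcal P^b}$. For $j<t$ this does not depend on $b$, by Definition 2 and identity (1). Let $\nu$ be the difference of the laws of $Y^0$ and $Y^1$ given $\Gamma$. Then $\nu$ annihilates the polynomials of degree less than $t$. It has total mass at most $2$ in absolute value, and it is supported on $\{|y|_1\le\Gamma\}$.

Let $\mu$ be the law of $X$ given $(F,h,Z)$. Let $U$ be independent and uniform on $[0,\tau]^g$, with density $f_U$. Then $f=\mu*\nu*f_U$ is the difference of the conditional densities of $X+Y^0+U$ and $X+Y^1+U$. It is supported in $[0,4K]^g$.

Fix a Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]^g$. Put $\psi_a(x)=a^{-g/4}\psi(a^{-1/4}x)$. By Cauchy–Schwarz on the support of $f$,

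$$\|f\|_1\le\|f*\psi_a\|_1+(4K)^{g/2}\,\|f-f*\psi_a\|_2 .$$

The first term is at most $\|\nu*\psi_a\|_1$. Expand $\psi_a(x-y)$ in $y$ to order $t-1$. The polynomial part is annihilated by $\nu$, and the derivatives of $\psi_a$ of order $t$ have $L^1$ norm $O(a^{-t/4})$. The first term is therefore $O(\Gamma^ta^{-t/4})$. Its expectation is $O(\alpha a^{-t/4})$, because $E\,\Gamma^t=O(\alpha)$.

In the second term, the Fourier transform of $f-f*\psi_a$ vanishes where $|\omega|_\infty\le a^{-1/4}$. Elsewhere its modulus is at most $2|\varphi|\,|\widehat{f_U}|$. Plancherel's theorem and Lemma 5 give

$$E\big[\|f-f*\psi_a\|_2^2\mid F\big]\le4\tau^{-g}\exp(-a^{1/5}),$$

so the second term has negligible expectation.

We can thus couple the two cases so that, except with probability $O(\alpha a^{-t/4})$, they have the same $F$, $h$, $Z$ and $X+Y^b+U$. In particular they have the same $\Pi$. On this event the two vectors $G$ have the same total mass, which is at least $1$ because some block is busy. They differ by at most:

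- $2k\tau$ in $\ell_1$ on the words of each busy block;
- $\tau$ on each tag word and each payload word;
- $g\tau$ on the slack word, since $J$ determines the combined mass of the slack and payload words.

They agree on all other words. The two word distributions are hence $O(K\tau)$ apart. The documents can then be coupled to agree except with probability $O(\ell K\tau)=O(K^{-t-2})$, which is $O(\alpha a^{-t/4})$. $\square$

### A.4 Proof of Lemma 7

Let $\Omega=\sqrt{\alpha/(12\eta)}$. The claim is trivial if $\Omega<1$, so assume $\Omega\ge1$.

Let $z$ be uniform in $[-1,1]^m$. For any vector $\Delta$, the event $|\langle z,\Delta\rangle|<|\Delta|_\infty/(2K^2)$ has probability at most $1/(2K^2)$. Since $N\le K$, we can fix a $z$ that avoids this event for all the differences $\Delta=T_i-T'_j$. Put $y_i=\langle z,T_i\rangle$ and $y_i'=\langle z,T_i'\rangle$, and order both lists increasingly.

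For $x\in[-1,1]$, the inner product of $z-x\mathbf 1$ with $\sum_i\gamma_iT_i$ has characteristic function

$$\phi(\omega)=\prod_i\big(1-\mathrm i\omega(y_i-x)\big)^{-\alpha}.$$

Define $\phi'$ in the same way from the $y_i'$. For $\omega\ge0$ the coupling gives $|\phi-\phi'|\le2\omega\eta$, and $N\alpha\le1$ gives $|\phi|\ge1/(1+2\omega)$. So on $[0,\Omega]$ we have $|\phi'/\phi-1|\le6\Omega^2\eta=\alpha/2$. The continuous argument of $\phi'/\phi$ starts at zero, and therefore stays in $[-\alpha,\alpha]$. At $\omega=\Omega$ this says

$$\Big|\sum_i\arctan\Omega(y_i-x)-\sum_i\arctan\Omega(y_i'-x)\Big|\le1.\tag{2}$$

Suppose that $y_j-y'_j=2\rho>0$, the opposite sign being symmetric. Let $x$ be the midpoint of $y_j$ and $y_j'$. At least $N-j+1$ of the $y_i$ are at least $x+\rho$, and at least $j$ of the $y_i'$ are at most $x-\rho$. Since $\arctan(\Omega\rho)\ge\pi/2-1/(\Omega\rho)$, the difference in (2) is at least $\pi-(N+1)/(\Omega\rho)$. It follows that $2\rho\le(N+1)/\Omega$. By the choice of $z$,

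$$|T_j-T'_j|_1\le K\cdot2K^2\cdot(K+1)\sqrt{12K\eta}\le K^5\sqrt\eta.\qquad\square$$

### A.5 Proof of Lemma 8

Let $\eta=K^{-2}$. Fix a column of $V_j$, and condition on $d/2-1$ other columns, with span $H$. The ball of radius $\sqrt d$ in $H$ has an $\eta$-net of at most $(3\sqrt d/\eta)^{d/2}$ points. If the fixed column is within $\eta$ of $H$, it is within $2\eta$ of a net point. This has probability at most

$$(3\sqrt d/\eta)^{d/2}(4\eta)^d=(48\sqrt d\,\eta)^{d/2}.$$

There are at most $K^{d/2}$ choices of the columns over all blocks. With probability $1-o(1)$, then, each column is at distance at least $\eta$ from the span of any $d/2-1$ others in its block. Apply this to the column on which $|z|_\infty$ is attained. $\square$

### A.6 Proof of Theorem 9

Call a quantity *small* if, for large $K$, it is at most $K^c\epsilon^{1/c}$ in absolute value, where $c$ is a constant independent of $A$, $\kappa$, $\xi$, $t$ and the payload. Only finitely many values of $c$ occur below. We choose $A$ so that all the resulting bounds are at most $K^{-2}$.

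**1. Coupling.** The word frequencies of a document of length $L$ are at expected $\ell_1$ distance at most $\sqrt{K/L}$ from the distribution that generated its words. Couple a document from each model so that the two agree with probability at least $1-\epsilon$. Draw the two admixtures from their conditional laws, and multiply both by the same independent $\mathrm{Gamma}(a,1)$ variable. We obtain weights $\gamma,\gamma'$ with $|\gamma|_1=|\gamma'|_1$ such that $E|G-G'|_1$ is small, where $G'=\sum_i\gamma'_iT'_i$.

Suppose $|\Delta|\le|\gamma|_1$ and $E|\Delta|$ is small. Then for $j\le3$,

$$E\big[|\Delta|\,|\gamma|_1^j\big]\le(E|\Delta|)^{1/2}\,\big(E|\gamma|_1^{2j+1}\big)^{1/2}$$

is small. Hence, for variables in $[0,|\gamma|_1]$, small changes in $L^1$ cause small changes in all joint moments and cumulants of order at most four.

**2. Finding the blocks.** The $s$-th cumulant of $G(W_j)$ is $\alpha(s-1)!\sum_iT_i(W_j)^s$, and likewise for $G'$. The first four power sums of the numbers $T_i(W_j)$ and of the numbers $T'_i(W_j)$ therefore differ by small amounts. Every $T_i(W_j)$ is $0$ or $3/4$, so

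$$\sum_iT_i'(W_j)^2\,\big(T_i'(W_j)-3/4\big)^2$$

is small. Thus every $T'_i(W_j)$ is at small distance from $0$ or from $3/4$. The first power sum shows that exactly $kQ$ of them are near $3/4$. No topic can have mass near $3/4$ on two different blocks.

**3. Matching inside a block.** Restrict $G$ and $G'$ to $W_j$ and divide by $3/4$. Discard the topics of small mass on $W_j$, and normalize the others. This changes $G'$ by a small amount in expectation. Since $kQ\alpha\le1$, Lemma 7 applies.

Doing this for every block, we can relabel $\mathcal T'$, and $\gamma'$ with it, so that $T_i-T_i'$ has small $\ell_1$ norm on $\bigcup_jW_j$ for every $i$.

**4. Decoding the weights.** Let $\gamma_{(j)}$ denote the weights of block $j$. By steps 1 and 3, $E|V_j(\gamma_{(j)}-\gamma'_{(j)})|_2$ is small.

The Gamma density is at most $2\alpha z^{\alpha-1}e^{-z}$, so $\Pr[\gamma_i\ge\epsilon]\le2\alpha(A\lambda+1)$. The expected number of such weights in a block is at most $4k(A\lambda+1)/\lambda^2\le1$. The probability that there are $d/4$ or more is thus at most $1/(d/4)!\le\epsilon$. The same holds for $\gamma'$.

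Outside an event of probability $2\epsilon$, the vector $\gamma_{(j)}-\gamma'_{(j)}$ is therefore within $\epsilon$, in $\ell_\infty$, of a vector with at most $d/2$ nonzero entries. Lemma 8 then gives

$$|\gamma_{(j)}-\gamma'_{(j)}|_\infty\le\epsilon+K^2\big(|V_j(\gamma_{(j)}-\gamma'_{(j)})|_2+K^2\epsilon\big).$$

The exceptional event contributes a small amount to the expectation, by Cauchy–Schwarz. So $E|\gamma_i-\gamma_i'|$ is small for every noise topic $i$.

**5. Matching the noise topics.** For every word $w$ we have $\mathrm{Cov}(\gamma_i,G(w))=\alpha T_i(w)$ and $\mathrm{Cov}(\gamma'_i,G'(w))=\alpha T'_i(w)$. By steps 1 and 4, $|T_i-T_i'|_1$ is small for every noise topic.

**6. Matching the rest.** Subtract the terms with noise indices from $G$ and $G'$. By steps 1, 4 and 5, the remainders are at small expected distance. Each involves the same number $N\le kQ+|\mathcal P^b|$ of topics, and $N\alpha\le1$. Lemma 7 matches these topics at small distance as well. $\square$

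### A.7 Proof of Corollary 10

Let $N=K^{2A+3}$, so that $N\epsilon^2=K^3$, and write $\mathcal D=\mathcal D_L^{\mathcal T^b}$. Given a list $\mathcal T'$, round each entry up to a multiple of $\epsilon^2/(16KL)$ and normalize. The resulting list $\mathcal T''$ is one of $\exp(O(K^2\lambda))$ possibilities. The corresponding document laws satisfy $\mathcal D''\ge e^{-\epsilon^2/16}\mathcal D'$ pointwise, and so $d_{TV}(\mathcal D',\mathcal D'')\le\epsilon/2$.

Suppose that $d_{TV}(\mathcal D',\mathcal D)>\epsilon$, and that the likelihood ratio of $\mathcal T'$ to $\mathcal T^b$ is at least $2^{-K}$. Then $d_{TV}(\mathcal D'',\mathcal D)>\epsilon/2$, and the likelihood ratio of $\mathcal T''$ is at least $e^{-K^3/8}$.

For a fixed $\mathcal T''$ at this distance,

$$\sum_{\mathbf w}\sqrt{\mathcal D''(\mathbf w)\,\mathcal D(\mathbf w)}\le\sqrt{1-\epsilon^2/4}\le e^{-\epsilon^2/8}.$$

Apply Markov's inequality to the square root of the likelihood ratio. The ratio reaches $e^{-K^3/8}$ with probability at most $e^{-K^3/16}$. A union bound over $\mathcal T''$ and Theorem 9 complete the proof. $\square$

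### A.8 Proof of Theorem 11

**Estimation.** Suppose that all probabilities $\mathcal D_j(\mathbf w)$ with $j\le t+1$ are known within $\eta$. Evaluate (1) recursively, clipping to $[0,1]$. We claim that the error in $\widetilde{\mathcal S}_j$ is $O_j((a+1)^{j-1}\eta)$.

The coefficient of $\mathcal D_j$ is at most $(a+1)^{j-1}$. A permutation with $c\ge2$ cycles has coefficient at most $a^{c-1}$, and its cycles have length at most $j-c+1$. By induction it contributes an error $O_j(a^{c-1}(a+1)^{j-c}\eta)$. This proves the claim.

By Hoeffding's inequality and a union bound, the accuracy required in step 1 is reached, with probability $1-1/K$, from

$$O_t\big((a+1)^{2t}\,K^2(p\zeta)^{-2}\ln(Km)\big)$$

documents. With STA documents we use the empirical frequencies directly, and the first factor disappears.

Each survivor has true probability at least $p/(4K)$, so there are at most $4K/p$ of each length. Step 4 solves one linear program per row. The time bound follows.

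**Correctness.** Each row is within $\zeta$ of the true row $R_{\mathbf w}$, which is a convex combination of the topics. Every anchor set survives, since all its prefixes have probability at least $p/K$. Its true row is its topic.

For $i\ne j$, the anchor set of $T_i$ contains a word $w$ with $T_i(w)\ge p$ and $T_j(w)=0$. This has two consequences. Distinct topics are at least $p$ apart. Also, a convex combination within $\eta$ of $T_j$ puts total weight at most $K\eta/p$ on the other topics.

Suppose the anchor row of $T_j$ were not a loner. Then $T_j$ would be within $4\zeta$ of a convex combination of true rows, each at distance more than $\rho-2\zeta$ from $T_j$. Each of these rows puts weight more than $\rho-2\zeta\ge4K\zeta/p$ on the other topics. So does their combination, a contradiction. Hence every anchor row is a loner.

Conversely, consider a row at distance more than $\rho+\zeta$ from every topic. All anchor rows are at distance more than $\rho$ from it, and it lies within $2\zeta$ of their convex hull. It is therefore not a loner.

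So every loner is within $2\rho$ of a topic. Loners near the same topic are at most $4\rho$ apart, and loners near different topics are at least $p-4\rho\ge6\rho$ apart. Step 5 returns exactly one vector per topic, with error at most $2\rho\le\delta$. $\square$

### A.9 Proof of Theorem 12

Under a parity topic, the probability of a document of $t-1$ words depends on at most $t-1$ bits of $\chi$. These bits are uniform for either parity, so Definition 2 is satisfied.

The tag of a noise topic is an anchor set with product $(8t)^{-t}$. The support of a payload or padding topic is an anchor set with product $t^{-t}$. For payload topics we use here that a noise topic touches only one payload word.

Parts (a) and (d) now follow from Theorem 11. Part (b) follows from Lemma 8 and Corollary 10.

For (c), every topic of $\mathcal T^1$ misses a word in the support of any given topic of $\mathcal P^0$, and so is at distance at least $1/t$ from it. No output can therefore be within $1/(3t)$ of both lists. Given $\Pi$, bipartite matching decides in polynomial time which list a correct output approximates. Documents of any requested lengths can be supplied as prefixes of documents of one polynomial length. Theorem 6 then bounds the success probability by $1/2+o(1)$. $\square$

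### A.10 Proof of Corollary 13

In each case the supposed algorithm will read at most $K^C$ documents, with $C$ independent of $t$. We take $t\ge\max(5,4C)/\kappa$, so that $K^C\le a^{t/4}$.

For (b), run the algorithm with $\ell=L$ and $\eta=\epsilon$. For (c), run it on the corpus of Corollary 10. Since $A$ is absolute, $C$ does not depend on $t$. By Theorem 9 or Corollary 10, the output reconstructs the topics within $1/K$ with probability $2/3-o(1)$. This contradicts Theorem 12(c).

For (a), choose $\xi\le 1/8$ with $\xi<1-2\delta$. We use a payload on two words, and describe each topic by the probability it gives to the first word. Fix distinct $y_1,\dots,y_{t-1}\in(0,\xi)$. The map sending $t-1$ numbers to their first $t-1$ power sums has an invertible Jacobian at this point, by Vandermonde's formula. For a large integer $N$ there are therefore $y'_1,\dots,y'_{t-1}\in(0,\xi)$ with

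$$N\sum_i(y_i')^j+1=N\sum_iy_i^j\qquad\text{for }1\le j<t.$$

Let $\mathcal P^0$ consist of $N$ copies of each $y_i$ and one copy of $0$. Let $\mathcal P^1$ consist of $N$ copies of each $y_i'$ and one copy of $1$. The two lists have the same power sums up to order $t-1$, so they form a payload.

With probability $1-o(1)$ both hard lists satisfy the promise, by Lemma 8. Every topic of $\mathcal T^0$ gives the first word probability at most $\xi$, while some topic of $\mathcal T^1$ gives it probability $1$. Since $\xi+\delta<1-\delta$, a reconstruction within $\delta$ reveals $b$. This contradicts Theorem 6. $\square$
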